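# The Quasiconcave Envelope as a Function of Its Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasiconcave envelope (QCoE) is the smallest monotone, $L$-Lipschitz, quasiconcave function that respects given lower bounds and rankings on a sample of $J$ points. For fixed $L$ it can be computed with polynomially many linear programs (LPs), but $L$ is seldom known. We ask how the QCoE depends on $L$ and whether $L$ can be tuned efficiently. First, we determine exactly which functions of $L$ occur as values of a QCoE, and show that they all occur in the plane. Second, we construct planar data with small integer coordinates for which the preference between two points is reversed $2^{\Omega(J)}$ times as $L$ varies. Third, we prove that it is NP-complete to decide whether some $L$ makes one given point better than another. Choosing $L$ by absolute or squared validation error is strongly NP-hard, even in the plane with two validation points. In contrast, the maximum validation error can be minimized in polynomial time. Our main tool is a construction that makes rankings in the plane evaluate any circuit of minima, maxima, averages and shifts.

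## 1. Introduction

Suppose that a production or utility function is known to be monotone and quasiconcave, but has been observed only in part. Let $\Theta\subset\mathbb R^N$ be a sample of $J$ points, let $\hat v(\theta)\in\mathbb R$ be a lower bound at each $\theta\in\Theta$, and let $\mathcal R\subset\Theta\times\Theta$ be a set of rankings. For $L\ge0$, let $\mathcal F(L)$ consist of the monotone, quasiconcave, $L$-Lipschitz functions $f:\mathbb R^N\to\mathbb R$ with

$$f(\theta)\ge\hat v(\theta)\quad\forall\theta\in\Theta,\qquad f(\theta)\ge f(\theta')\quad\forall(\theta,\theta')\in\mathcal R.\tag{1.1}$$

The QCoE is the most conservative of these functions:

$$\psi_L(x):=\inf_{f\in\mathcal F(L)}f(x).\tag{1.2}$$

Wu, Haskell, Huang and Xu [13], building on [6], compute $\psi_L$ on $\Theta$ with $O(J^2)$ LPs by a sorting algorithm. The constant $L$ is the one input that is not observed. They point out that it affects the result, and suggest lowering it gradually from a large value [13, Section 7.3]. This procedure moves along the function $L\mapsto\psi_L(x)$, which we call the *Lipschitz path* at $x$. Our question is the following.

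> What can a Lipschitz path look like, and can it be searched efficiently?

Such questions have been studied for convex models. Parametric LPs [8], support vector machines [4] and the Lasso [7] can have paths with exponentially many pieces. Sharma [11] recently proved that tuning the Lasso penalty by validation is NP-hard. The statistical examples all use a growing number of features. Calliess [2] tunes the constant of Lipschitz interpolation by validation, without shape constraints. We know of no earlier analysis of the path of the QCoE.

There are reasons to expect this path to be simple. It is monotone at every point, each value is easy to compute, and a production function may have just two inputs. We show that the path is indeed simple if $N=1$, or if $N$ is fixed and there are no rankings. Two inputs together with rankings change the answer.

Our contributions are as follows. We characterize Lipschitz paths exactly (Theorem 5.1). We show that the worst-case number of pieces in the plane lies between $2^{\Omega(J)}$ and $2^{O(J\log J)}$ (Theorem 5.4 and Proposition 3.1). We prove that comparing two points along the path is NP-complete, and that tuning $L$ on two validation points is strongly NP-hard (Theorem 6.2). We also identify what remains tractable: the maximum error can be minimized exactly, and a geometric grid approximates the path with the optimal order of points (Proposition 3.3 and Corollary 5.2).

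The new tool is a planar realization of circuits (Theorem 4.2). Its proof uses the kinked majorants of [6, 13]. The gates are familiar from stochastic games and tropical convexity [1]. The particular circuits that we realize combine three known ideas: repeated folding of an interval [12], carrying each signal together with its complement [5], and hiding an NP-hard search in a long path [3, 11].

Section 2 collects preliminaries, and Section 3 gives the basic properties of the path. Section 4 contains the planar construction. Section 5 applies it to the shape of the path and Section 6 to the choice of $L$. Section 7 gives two consequences for fixed $L$, and Section 8 concludes.

**Notation.** Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. We write $\bar v:=\max_\Theta\hat v$ and $\underline v:=\min_\Theta\hat v$. *Piecewise linear* means continuous with finitely many affine pieces. In complexity statements, all data are rational and written in binary.

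## 2. Preliminaries

We use the model of [13] without its optional permutation invariance.

**Definition 2.1.** Let $f:\mathbb R^N\to\mathbb R$.

(i) [QCo] $f(\lambda x+(1-\lambda)y)\ge\min\{f(x),f(y)\}$ for all $x,y$ and $\lambda\in[0,1]$.

(ii) [Mon] $f(x)\le f(y)$ whenever $x\le y$.

(iii) [Lip] $|f(x)-f(y)|\le L\|x-y\|_\infty$ for all $x,y$.

The two conditions in (1.1) are denoted by [Mjr] and [Rnk]. All five properties are preserved by pointwise infima, so $\psi_L\in\mathcal F(L)$. They are also preserved by $f\mapsto\max\{f,c\}$ for a constant $c$. The constant $\bar v$ belongs to every $\mathcal F(L)$, and $\psi_0\equiv\bar v$.

We call $x$ *covered* if $x\ge\theta$ for some $\theta\in\Theta$. Then $\underline v\le\psi_L(x)\le\bar v$, and adding $x$ to $\Theta$ with lower bound $\underline v$ does not change $\mathcal F(L)$. We consider paths at covered points throughout.

The next lemma is the kinked majorant characterization of [6, 13]. We include its short proof.

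**Lemma 2.2.** *A function $v:\Theta\to\mathbb R$ extends to a function satisfying [QCo], [Mon] and [Lip] if and only if, for each $\theta\in\Theta$, there is $\xi_\theta\ge0$ with $\|\xi_\theta\|_1\le L$ and*

$$v(\theta')\le v(\theta)+\max\{\langle\xi_\theta,\theta'-\theta\rangle,0\}\qquad\forall\theta'\in\Theta.\tag{2.1}$$

*Proof.* Given the vectors $\xi_\theta$, the function $\min_\theta[v(\theta)+\max\{\langle\xi_\theta,x-\theta\rangle,0\}]$ is an extension.

Conversely, let $f$ be an extension and put $U:=\{f>f(\theta)\}$. If $U$ is empty, take $\xi_\theta=0$. Otherwise $U$ is open, convex and upward closed, and it misses $\theta$. Hence some $\nu\ge0$ with $\|\nu\|_1=1$ satisfies $\langle\nu,y-\theta\rangle>0$ on $U$. For $y\in U$ and $0\le s<(f(y)-f(\theta))/L$, we have $y-s\mathbf 1\in U$, so $\langle\nu,y-\theta\rangle>s$. Thus $\xi_\theta=L\nu$ works. ∎

We use two further known results.

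**Theorem 2.3** ([13, Section 4]). *The sorting algorithm computes $\psi_L$ on $\Theta$ by solving $O(J^2)$ LPs of polynomial dimensions. Their coefficients come from the data, $L$, and previously computed values of $\psi_L$.*

**Theorem 2.4** ([9]). *A piecewise linear function on a closed interval, possibly unbounded, is a finite maximum of finite minima of its affine pieces.*

## 3. Lipschitz Path

Fix a covered point $x$. Write $\varphi(L):=\psi_L(x)$ for its path and $\Delta(L):=\varphi(0)-\varphi(L)$ for its *shortfall*.

**Proposition 3.1.**

*(i) $\Delta$ is bounded and nondecreasing, and $\Delta(L)/L$ is nonincreasing on $(0,\infty)$.*

*(ii) $\varphi$ is piecewise linear. For rational data, its pieces have polynomial encoding length. For fixed $N$, there are at most $2^{O(J\log J)}$ pieces.*

*Proof.* (i) Boundedness holds because $x$ is covered. Let $0<L\le L'$ and $c:=L/L'$. The inclusion $\mathcal F(L)\subset\mathcal F(L')$ gives $\Delta(L)\le\Delta(L')$. Also $c\,\psi_{L'}+(1-c)\bar v\in\mathcal F(L)$, which gives $\Delta(L)\ge c\,\Delta(L')$.

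(ii) We may assume $x\in\Theta$. For each total preorder $\succeq$ on $\Theta$, define a polyhedron $\mathsf Q$ in the variables $(L,v,\xi)$ by [Mjr], [Rnk], $\xi_\theta\ge0$, $\langle\xi_\theta,\mathbf 1\rangle\le L$, and

$$v(\theta')\le v(\theta)\ \text{ if }\theta\succeq\theta',\qquad v(\theta')\le v(\theta)+\langle\xi_\theta,\theta'-\theta\rangle\ \text{ otherwise}.$$

These inequalities imply (2.1). Conversely, a solution of (2.1) satisfies them for the preorder induced by $v$. By Lemma 2.2, $\varphi$ is therefore the minimum of the functions

$$\varphi_{\mathsf Q}(L):=\min\{v(x):(L,v,\xi)\in\mathsf Q\}.$$

Each is finite on $[0,\infty)$, because $v\equiv\bar v$, $\xi=0$ is feasible. The epigraph of $\varphi_{\mathsf Q}$ is a projection of $\mathsf Q$. Hence $\varphi_{\mathsf Q}$ is piecewise linear, its pieces have polynomial encoding length [10, Chapter 10], and it has no more pieces than $\mathsf Q$ has faces.

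For fixed $N$, the polyhedron has $O(J)$ variables and $O(J^2)$ inequalities, so it has $2^{O(J\log J)}$ faces. There are at most $J^J$ preorders. Finally, a minimum of functions with $k$ pieces in total has $O(k^2)$ pieces. ∎

In particular, the numbers passed between the LPs of Theorem 2.3 have polynomial length, so the sorting algorithm runs in polynomial time. In two cases the whole path is just as accessible.

**Proposition 3.2.** *The path has polynomially many pieces, and can be computed in polynomial time, if (i) $N=1$, or (ii) $N$ is fixed and $\mathcal R=\emptyset$.*

*Proof.* (i) Assume $x\in\Theta$. On the line, [Mon] implies [QCo]. Give the arc $\theta\to\theta'$ length $0$ if $(\theta,\theta')\in\mathcal R$, and length $\max\{\theta'-\theta,0\}$ otherwise. Then [Mon], [Lip] and [Rnk] say that $v(\theta')-v(\theta)$ is at most $L$ times the length of the arc. With shortest-path distances,

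$$\varphi(L)=\max_{\theta\in\Theta}\,[\hat v(\theta)-L\operatorname{dist}(x,\theta)].$$

(ii) Without rankings, a kinked majorant of $\psi_L$ at $x$ belongs to $\mathcal F(L)$. So $\varphi(L)$ is the least $\upsilon$ for which some $\xi\ge0$ with $\|\xi\|_1\le L$ satisfies

$$\upsilon+\max\{\langle\xi,\theta-x\rangle,0\}\ge\hat v(\theta)\qquad\forall\theta\in\Theta.$$

The affine branch is needed only at the $k$ largest lower bounds, for some $k\in\{0,\dots,J\}$. Thus $\varphi$ is the minimum of $J+1$ parametric LPs in $N+1$ variables. Their faces can be enumerated in polynomial time. ∎

In general, monotonicity still allows the following.

**Proposition 3.3.**

*(i) For $0<L_1<L_2$ and $0<\varepsilon\le1$, the path can be approximated at every $L\in[L_1,L_2]$, with error at most $\varepsilon\Delta(L)$, by $O(1+\varepsilon^{-1}\log(L_2/L_1))$ runs of the sorting algorithm.*

*(ii) Given covered points $x_j$ and responses $y_j$, a minimizer of $\max_j|\psi_L(x_j)-y_j|$ over $L\ge0$ can be computed in polynomial time.*

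*Proof.* (i) If $L\le L'\le(1+\varepsilon)L$, then $\Delta(L)\le\Delta(L')\le(1+\varepsilon)\Delta(L)$. Use a geometric grid with ratio $1+\varepsilon$.

(ii) The objective is the larger of the nonincreasing function $A(L):=\max_j(\psi_L(x_j)-y_j)$ and the nondecreasing function $B(L):=\max_j(y_j-\psi_L(x_j))$. By Proposition 3.1, both are constant beyond a computable number $\Lambda$ of polynomial length. If $A(\Lambda)>B(\Lambda)$, then $\Lambda$ is optimal. Otherwise the least $L$ with $A(L)\le B(L)$ is optimal. It is a rational number of polynomial length, so bisection followed by continued fraction rounding [10, Chapter 6] finds it. ∎

## 4. Circuits in the Plane

We now show that rankings can make a quasiconcave function of two variables carry out a computation.

**Definition 4.1.** A *circuit* has nodes $1,\dots,n$, each carrying a real *signal* $z_g$. The first nodes are inputs. Every other node $g$ is a gate of one of the forms

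$$z_g=\max\{z_i,z_j\},\qquad z_g=\min\{z_i,z_j\},\qquad z_g=\lambda z_i+(1-\lambda)z_j,\qquad z_g=z_i+\kappa,$$

where $i,j<g$, $\lambda\in(0,1)$ and $\kappa\in\mathbb R$. The signal vector $z$ is *$W$-bounded* if all its entries lie in $[-W,W]$.

### 4.1. Construction

Fix $W>0$, put $m:=3n$, and take the following points on a parabola:

$$P_k:=4W\,\big(k^2,\,(m-k)^2\big),\qquad k=1,\dots,m.$$

For a node $g$ and $d\in\mathbb R$, define

$$w_g(d):=P_{3g}-d\mathbf 1,\qquad a_g(d):=P_{3g-2}-d\mathbf 1,\qquad b_g(d):=P_{3g-1}-d\mathbf 1 .$$

For a minimum or average gate, also put $c_g(d):=\lambda a_g(d)+(1-\lambda)b_g(d)$, where $\lambda=1/2$ for a minimum. We call $d$ the *depth* of these points, and the line $w_g(\cdot)$ the *wire* of $g$.

Each node receives a depth $d_g$, which is $0$ for inputs. The table gives $d_g$ for each gate, and the rankings $(\theta,\theta')$ that the gate contributes. In it, $e:=\max\{d_i,d_j\}$.

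| Gate | $d_g$ | Rankings |
|---|---|---|
| maximum | $e$ | $(w_g(e),w_i(e))$, $(w_g(e),w_j(e))$ |
| minimum | $e$ | $(a_g(e),w_i(e))$, $(b_g(e),w_j(e))$, $(w_g(d_g),c_g(d_g))$ |
| average | $e+2W$ | $(a_g(e),w_i(e))$, $(b_g(e),w_j(e))$, $(w_g(d_g),c_g(d_g))$ |
| shift | $d_i+\lvert\kappa\rvert$ | $(w_g(d_g),w_i(d_g-\kappa))$ |

A gate uses at most three rankings and six *ranked points*. Minimum and average gates differ only in the depth of $c_g$. Quasiconcavity alone yields a minimum, and together with the Lipschitz bound it yields an average.

Let $\mathcal G$ be the set of monotone, quasiconcave, $1$-Lipschitz functions on $\mathbb R^2$ that satisfy these rankings.

**Theorem 4.2.** *Let $z$ be a $W$-bounded signal vector.*

*(i) If $f\in\mathcal G$ and $f(w_g(0))\ge z_g$ for every input $g$, then $f(w_g(d))\ge z_g-d$ for every node $g$ and all $d\ge d_g$.*

*(ii) There is $f_z\in\mathcal G$ with $f_z(w_g(d))=z_g-d$ for every node $g$ and all $d\in\mathbb R$. Moreover, $f_z\ge-W-d$ at each ranked point of depth $d$.*

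Part (i) says that each gate forces its intended value. Part (ii) says that the many other convexity and Lipschitz relations among the points force nothing more.

### 4.2. Proof of Theorem 4.2

The proof has three steps. We propagate lower bounds through the circuit, assign values to the points, and then find a majorant that is tight at each point.

*Step 1: lower bounds.* We use induction on $g$. By [Lip], it suffices to treat $d=d_g$. For maximum and shift gates, the claim follows directly from the rankings; note that $d_g-\kappa\ge d_i$. For the other two gates, the rankings give

$$f(a_g(e))\ge z_i-e,\qquad f(b_g(e))\ge z_j-e,$$

and it remains to show that $f(c_g(d))\ge z_g-d$. For a minimum gate this is [QCo].

For an average gate, put $d':=d+z_i-z_g$ and $d'':=d+z_j-z_g$. Both are at least $d-2W=e$, so [Lip] gives

$$f(a_g(d'))\ge z_i-d'=z_g-d,\qquad f(b_g(d''))\ge z_j-d''=z_g-d .$$

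Since $\lambda d'+(1-\lambda)d''=d$, we have $c_g(d)=\lambda a_g(d')+(1-\lambda)b_g(d'')$. Now [QCo] completes the proof of (i).

*Step 2: values.* Let $X$ consist of the wires and the ranked points. Define $v$ on $X$ by

$$v(w_g(d))=z_g-d,\quad v(a_g(e))=z_i-e,\quad v(b_g(e))=z_j-e,\quad v(c_g(d_g))=z_g-d_g .$$

This is well defined, because the difference of the two coordinates of $P_k$ increases strictly with $k$. The values $v$ satisfy all the rankings.

Label the vertices by $\zeta_{3g}:=z_g$. For minimum and average gates, put $\zeta_{3g-2}:=z_i$ and $\zeta_{3g-1}:=z_j$. Give unused vertices the label $0$.

Call an affine function $E$ *normalized* if its gradient is nonnegative with sum $1$. Then $E(x-d\mathbf 1)=E(x)-d$. Since $z_g\le\lambda z_i+(1-\lambda)z_j$ for both minimum and average gates, a normalized $E$ satisfies

$$E(P_k)\ge\zeta_k\ \text{ for all }k\quad\Longrightarrow\quad E\ge v\ \text{ on }X.\tag{4.1}$$

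*Step 3: majorants.* For $\tau\in[0,m]$, the normalized function

$$B_\tau(x):=(1-\tau/m)\,x_1+(\tau/m)\,x_2-4W\tau(m-\tau)$$

satisfies $B_\tau(P_k)=4W(k-\tau)^2$. Hence $\zeta_k+B_k$ is at least $3W$ at every vertex other than $P_k$. By (4.1) it dominates $v$, and it equals $v$ at all points of $X$ on the line $P_k+\mathbb R\mathbf 1$.

Only the points $c_g(d_g)$ remain. Put $k:=3g-2$. Given $\alpha,\beta\ge-3W$ with $|\alpha-\beta|\le4W$, let

$$\tau:=k+\tfrac12+\frac{\alpha-\beta}{8W}\in[k,k+1].$$

Then $B_\tau(P_k)-B_\tau(P_{k+1})=\alpha-\beta$. Adding a constant to $B_\tau$ gives a normalized function $E$ with $E(P_k)=\alpha$ and $E(P_{k+1})=\beta$. At every other vertex,

$$E\ge\min\{\alpha,\beta\}+4W\ge W .$$

For an average gate, take $(\alpha,\beta)=(z_i,z_j)$. Then $E\ge v$ by (4.1), with equality at $c_g(d_g)$.

For a minimum gate, assume by symmetry that $z_i\le z_j$, and take $(\alpha,\beta)=(2z_i-z_j,\,z_j)$. Then $E=v$ at $c_g(d_g)$. Also $E\ge v$ at every other point of $X$, except possibly $a_g(d_g)$. At that point $v$ equals $v(c_g(d_g))=z_i-d_g$. So the kinked function $\max\{E,\,z_i-d_g\}$ dominates $v$, with equality at $c_g(d_g)$.

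We have found finitely many monotone, quasiconcave, $1$-Lipschitz majorants of $v$, and at each point of $X$ one of them is tight. Their minimum is the required $f_z$. ∎

### 4.3. The Lipschitz Constant as an Input

Dividing a function by $L$ turns a change of $L$ into a change of the input signals. Give each input $g$ a nonempty finite set $A_g\subset\mathbb R^2_{\ge0}$, and put

$$z_g(L):=\max_{(\alpha,\beta)\in A_g}\big(-\alpha/L-\beta\big).$$

Let $z(L)$ be the resulting signal vector. Given $M,D\ge0$, form a data set with the rankings of the circuit and the following sample points:

- $w_g(-\beta)$ with lower bound $-\alpha$, for each input $g$ and each $(\alpha,\beta)\in A_g$;
- all ranked points and the point $-D\mathbf 1$, with lower bound $-M$.

A point listed more than once keeps its largest bound.

**Corollary 4.3.** *Suppose $z(L)$ is $W$-bounded for all $L>0$. Then for every node $g$ and $d_g\le d\le D$, the point $w_g(d)$ is covered and*

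$$\psi_L(w_g(d))=\max\{L\,(z_g(L)-d),\,-M\}\qquad\forall L>0.\tag{4.2}$$

*Proof.* Let $f\in\mathcal F(L)$. Then $f/L\in\mathcal G$, and [Mjr] and [Lip] give $f(w_g(0))/L\ge z_g(L)$ at the inputs. Theorem 4.2(i) yields the first lower bound in (4.2). The second holds because $w_g(d)\ge-D\mathbf 1$.

Conversely, $Lf_{z(L)}(w_g(-\beta))=L(z_g(L)+\beta)\ge-\alpha$ for $(\alpha,\beta)\in A_g$. So $\max\{Lf_{z(L)},-M\}$ belongs to $\mathcal F(L)$, and it attains (4.2). ∎

## 5. Shape of the Path

### 5.1. Characterization

The properties in Proposition 3.1 are the only restrictions on a path. Paths at different points need share nothing except their starting value.

**Theorem 5.1.** *Let $\varphi_1,\dots,\varphi_k:[0,\infty)\to\mathbb R$ and $\Delta_j:=\varphi_j(0)-\varphi_j$. The following are equivalent.*

*(i) The $\varphi_j$ are the Lipschitz paths of one data set at $k$ covered points.*

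*(ii) The same holds for a data set in the plane.*

*(iii) The values $\varphi_j(0)$ coincide, each $\Delta_j$ is piecewise linear, bounded and nondecreasing, and each $\Delta_j(L)/L$ is nonincreasing.*

*Proof.* Clearly (ii) implies (i), and Proposition 3.1 shows that (i) implies (iii).

Assume (iii). Adding a constant to all lower bounds adds it to all paths, so we may suppose $\varphi_j(0)=0$. Each piece of $\Delta_j$ has the form $\alpha+\beta L$. Here $\beta\ge0$ because $\Delta_j$ is nondecreasing, and $\alpha\ge0$ because $\Delta_j(L)/L$ is nonincreasing. Choose $W>0$ at least as large as the initial slope of every $\Delta_j$, and choose $M\ge\max_j\sup\Delta_j$. Then $\varphi_j(L)/L\ge-W$ and $\varphi_j\ge-M$.

By Theorem 2.4, $\varphi_j(L)/L$ is a maximum of minima of the functions $-\alpha/L-\beta$. Form one circuit containing these $k$ expressions, with one input for each piece, and give that input the set $\{(\alpha,\beta),(0,W)\}$. This replaces each input signal by its maximum with $-W$, so all signals lie in $[-W,0]$.

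Taking the maximum with $-W$ commutes with minima and maxima. Hence the $j$th output is still $\varphi_j(L)/L$. All node depths are zero, and Corollary 4.3 with $D=0$ gives the path $\varphi_j$ at the $j$th output. At $L=0$ both sides equal $\bar v=0$. ∎

It follows that the grid in Proposition 3.3(i) has the optimal order of points.

**Corollary 5.2.** *Let $0<\varepsilon<1/12$ and $0<L_1<L_2$. There is a planar path such that every piecewise linear approximation with error at most $\varepsilon\Delta(L)$ on $[L_1,L_2]$ has at least $\lfloor\log(L_2/L_1)/(24\varepsilon)\rfloor$ breakpoints.*

*Proof.* Put $\delta:=12\varepsilon$. Let $\Delta(L)=L$ up to $L_1$. Continue it on consecutive intervals with endpoint ratio $1+\delta$, alternately as a constant and in proportion to $L$. Make it constant after $L_2$. By Theorem 5.1, this is a shortfall.

On each pair of intervals, the values at the three endpoints have the form $h$, $h$, $(1+\delta)h$. The middle value lies $\delta h/(2+\delta)>4\varepsilon h$ below the chord. An affine approximation would bound this gap by $\varepsilon(2+\delta)h<3\varepsilon h$. So each pair contains a breakpoint in its interior. The count follows from $\log(1+\delta)\le\delta$. ∎

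### 5.2. Number of Pieces

Theorem 5.1 spends at least one sample point on each piece. Folding is far more economical.

Fix integers $r\ge1$ and $s\ge3$, and put $\omega:=2^{-s}$ and $\omega_i:=4^{1-i}\omega$. The *folding circuit* has inputs $p$ and $q$, which are nodes $1$ and $2$. It first computes $u:=(p+q)/2$ and the shifts $u\pm1$. By repeated averaging with $u$, it then computes $u\pm2^{-j}$ for $j\le s+2r$. Starting from $p_1:=p$ and $q_1:=q$, it finally computes, for $i=1,\dots,r$,

$$p_{i+1}:=\tfrac12\max\{p_i,q_i\}+\tfrac12\big(u-\tfrac{\omega_i}2\big),\qquad q_{i+1}:=\tfrac12\min\{p_i,q_i\}+\tfrac12\big(u+\tfrac{\omega_i}2\big).$$

The circuit has $O(r+s)$ gates. By induction,

$$p_i=u+t_i,\qquad q_i=u-t_i,\qquad t_1=\frac{p-q}2,\qquad t_{i+1}=\frac{|t_i|}2-\frac{\omega_i}4.\tag{5.1}$$

The map $t_i\mapsto t_{i+1}$ sends each half of $[-\omega_i,\omega_i]$ affinely onto $[-\omega_{i+1},\omega_{i+1}]$.

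Every signal lies in the convex hull of $p$, $q$ and $u\pm1$. This remains true if further minimum and maximum gates are appended. We may therefore take $W=4$ whenever $|p|,|q|\le3$.

To obtain a data set, use Section 4.3 with $A_1=\{(1,0),(0,2)\}$ and $A_2=\{(0,1)\}$. The inputs are then

$$p(L)=\max\{-1/L,\,-2\},\qquad q(L)=-1 .$$

Let $D$ exceed by one the largest depth of a ranked point. Put $M:=2(D+1)$ and $x_g:=w_g(D)$. The points $x_g$ are covered and lie outside $\Theta$. All coordinates are integers of magnitude $O(n^2)$, and the only lower bounds are $0$, $-1$ and $-M$.

**Lemma 5.3.** *Let $|t|\le\omega$ and $L=1/(1-2t)$. Then $4/5\le L\le4/3$ and $t_1=t$. Every node with $|z_g-u|\le\omega$ satisfies*

$$\psi_L(x_g)=L(z_g-D),\qquad |\psi_L(x_g)+M/2|\le3\omega M .$$

*Proof.* The bounds on $L$ follow from $\omega\le1/8$. Thus $p=-1+2t$ and $u=-1+t$, so $t_1=t$ and $|z_g+1|\le2\omega$. Since $|L-1|=2|t|L$,

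$$|L(z_g-D)+M/2|=|L(z_g+1)-(L-1)(D+1)|\le\tfrac83\,\omega\,(D+2)\le3\omega M .$$

This is less than $M/2$, so the term $-M$ in (4.2) is inactive. ∎

**Theorem 5.4.** *For every $r\ge1$, there is a planar data set with $O(r)$ points, $O(r)$ rankings, integer coordinates of magnitude $O(r^2)$ and three distinct lower bounds, which has covered points $x,x'$ such that:*

*(i) the path at $x$ has at least $2^r$ pieces;*

*(ii) $\psi_L(x)-\psi_L(x')$ changes sign at least $2^r$ times on $[4/5,4/3]$.*

*Proof.* Take $s=3$. Let $x$ and $x'$ be the points $x_g$ of the nodes $p_{r+1}$ and $u$. By (5.1), the interval $[-\omega,\omega]$ splits into $2^r$ subintervals, each of which is mapped by $t\mapsto t_{r+1}$ affinely onto $[-\omega_{r+1},\omega_{r+1}]$. The slopes alternate between $-2^{-r}$ and $2^{-r}$.

With $t=(1-1/L)/2$, Lemma 5.3 gives

$$\psi_L(x)=L(-1+t+t_{r+1}-D),\qquad \psi_L(x)-\psi_L(x')=L\,t_{r+1}.$$

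The second identity proves (ii). On each subinterval, the first expression is affine in $L$ with intercept $-(1\pm2^{-r})/2$. The sign alternates, which proves (i). ∎

## 6. Choice of Lipschitz Constant

A long path might still be searchable without being traced, as in Proposition 3.3(ii). We now show that this fails for the usual criteria, unless $\mathrm P=\mathrm{NP}$.

Let $\Phi$ be a 3-CNF formula in the variables $X_1,\dots,X_r$. Assign the signal $q_i$ to the literal $X_i$, and $p_i$ to $\neg X_i$. Append minimum and maximum gates to the folding circuit to compute

$$G:=\max_{\text{clauses }C}\ \min_{\ell\in C}\ (\text{signal of }\ell).$$

Put $\gamma:=\omega_{r+1}=4^{-r}\omega$.

**Lemma 6.1.**

*(i) If $\Phi$ is unsatisfiable, then $G\ge u$ for all inputs.*

*(ii) If $\Phi$ is satisfiable, then there is $t\in[-\omega,\omega]$ such that $u-\omega\le G\le u-\gamma$ whenever $p-q=2t$.*

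*Proof.* (i) Suppose $G<u$. Then every clause contains a literal with signal below $u$. No two such literals are complementary, since $p_i+q_i=2u$. Making them true satisfies $\Phi$.

(ii) Fix a satisfying assignment. Let $\sigma_i=1$ if $X_i$ is true, and $\sigma_i=-1$ otherwise. Working backwards, set

$$t_{r+1}:=0,\qquad t_i:=\sigma_i\,(\omega_i/2+2t_{i+1}).$$

The bound $|t_{i+1}|\le\omega_{i+1}-\gamma$ holds for $i=r$, and it implies $2\gamma\le\sigma_it_i\le\omega_i-2\gamma$. By downward induction, the latter holds for all $i\le r$. Hence these numbers satisfy (5.1) with $t:=t_1$. Every true literal has signal $u-|t_i|\le u-\gamma$, and every literal has signal at least $u-\omega$. ∎

**Theorem 6.2.** *Consider data in the plane and two covered points $x,x'$.*

*(i) It is NP-complete to decide whether $\psi_L(x)<\psi_L(x')$ for some $L\ge0$.*

*(ii) Fix $k\in\{1,2\}$. Given responses $y,y'\in[\underline v,\bar v]$ and a threshold $T$, it is NP-hard to decide whether*

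$$\min_{L\ge0}\ \big(|\psi_L(x)-y|^k+|\psi_L(x')-y'|^k\big)<T .$$

*Both statements hold when all numbers are integers of polynomial magnitude and there are only three distinct lower bounds.*

*Proof.* Build the data set of Section 5.2 from the circuit for $G$. Minimum and maximum gates add no depth, so $M=O(r+s)$. We can therefore choose $s=O(r)$ such that

$$45\,M\omega<4^{-r}.\tag{6.1}$$

The construction takes polynomial time. Let $x$ and $x'$ be the points $x_g$ of the nodes $G$ and $u$, and put $\eta(L):=\psi_L(x')-\psi_L(x)$.

(i) If $\Phi$ is unsatisfiable, then (4.2) and Lemma 6.1(i) give $\eta(L)\le0$ for all $L>0$, and $\eta(0)=0$. If $\Phi$ is satisfiable, take $t$ from Lemma 6.1(ii) and put $L^*:=1/(1-2t)$. Lemma 5.3 gives

$$\eta(L^*)=L^*(u-G)\ge4\gamma/5>0 .$$

This proves hardness. For any data set, $\eta$ is piecewise linear and eventually constant, so it attains its maximum at $0$ or at a breakpoint. By Proposition 3.1, a breakpoint has polynomial length. The sorting algorithm checks it in polynomial time, so the problem is in NP.

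(ii) Take $y:=-M$ and $y':=0$. The absolute residuals are $a:=\psi_L(x)+M$ and $b:=-\psi_L(x')$, and $a+b=M-\eta(L)$.

If $\Phi$ is unsatisfiable, then $a+b\ge M$, and hence $a^2+b^2\ge M^2/2$, for every $L$.

If $\Phi$ is satisfiable, then $a+b<M$ at $L^*$. There we have $4\gamma/5\le\eta\le M$, and Lemma 5.3 gives $|a-b|\le6\omega M$. By (6.1),

$$2(a^2+b^2)=(M-\eta)^2+(a-b)^2\le M^2-\tfrac45M\gamma+36\,\omega^2M^2<M^2 .$$

So we take $T=M$ for $k=1$, and $T=M^2/2$ for $k=2$. ∎

Unless $\mathrm P=\mathrm{NP}$, the hypotheses are sharp in three respects. With one validation point, the tuning problem is solved by Proposition 3.3(ii). In dimension one, or in the plane without rankings, both problems are solved by examining the pieces from Proposition 3.2.

## 7. Extensions

The planar construction also limits what can be computed when $L$ is known. In this section $L=1$, and we use the circuit for $G$ with $s=3$ and $W=4$. Write $y_1:=w_1(0)$ and $y_2:=w_2(0)$ for its input points.

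**Regret against a lottery.** The worst-case regret of $x$ against a sure alternative $y$ is $\sup_{f\in\mathcal F(1)}[f(y)-f(x)]$. Adding a constant to $f$ does not change this difference. So the regret equals $-\psi_1(x)$ for the lower bounds $-\|\theta-y\|_\infty$ on $\Theta\cup\{x,y\}$, and one run of the sorting algorithm finds it. A fair coin changes the complexity.

**Theorem 7.1.** *Given planar data and points $x,y_1,y_2$, it is NP-hard to compute*

$$\sup_{f\in\mathcal F(1)}\big[\tfrac12f(y_1)+\tfrac12f(y_2)-f(x)\big].$$

*Proof.* Add the rankings $(y_1,w_2(1))$ and $(y_2,w_1(1))$ to those of the circuit. Give all ranked points the lower bound $0$, and put $x:=w_G(d_G)$.

For $f\in\mathcal F(1)$, the new rankings and [Lip] force $p:=f(y_1)-f(y_2)\in[-1,1]$. Apply Theorem 4.2(i) to $f-f(y_2)$ with inputs $(p,0)$. This bounds the regret of $f$ by $d_G+u-G$. Conversely, for each $p\in[-1,1]$, the function $f_z$ plus a large constant is admissible and attains this bound. By Lemma 6.1, the supremum exceeds $d_G$ exactly when $\Phi$ is satisfiable. ∎

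**Ratio comparisons.** The authors of [13] propose enlarging the range of information for which the QCoE can be computed efficiently. A natural candidate is a statement $f(y)\ge\rho f(x)$, for example that one plan yields at least one percent more than another. For $\rho=1$ this is a ranking. For every $\rho>0$ it is preserved by infima, so the QCoE of a nonempty class remains admissible.

**Theorem 7.2.** *Fix a rational $\rho>1$. With one additional constraint $f(y)\ge\rho f(x)$, computing the QCoE is NP-hard in the plane. This holds even if all lower bounds are positive and the admissible class is known to be nonempty.*

*Proof.* Put $\lambda:=1/\rho$ and $\mu:=2\min\{\lambda,1-\lambda\}$. Append the gate $G':=\frac12G+\frac12(u+\gamma)$. Let $H:=\mu G'+(1-\mu)p$ if $\lambda\ge1/2$, and $H:=\mu G'+(1-\mu)q$ otherwise. In both cases,

$$H=\lambda p+(1-\lambda)q+\tfrac\mu2\,(G-u+\gamma).\tag{7.1}$$

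The output is $Z:=\min\{H,\,q+2\lambda\}$. For $q=0$ and $p\in[-1,2]$, the signals are $4$-bounded.

Let $D\ge5(\rho-1)$ be an integer exceeding all depths of ranked points. Put $x:=w_Z(D)$ and $S:=\rho D/(\rho-1)$, so that $S=\rho(S-D)$ and $S-D\ge5$. Give $y_1$ the lower bound $S-1$ and $y_2$ the lower bound $S$. Give $x$ and all other ranked points the lower bound $1$. Finally, impose $f(y_1)\ge\rho f(x)$.

For inputs $(p,0)$ with $p\in[-1,2]$, the function $f_z+S$ satisfies the lower bounds by Theorem 4.2(ii). It satisfies the ratio constraint exactly when $Z\le\lambda p$. This holds for $p=2$, so the class is nonempty. If $\Phi$ is satisfiable, it also holds for $p=2t\le1$, by (7.1) and Lemma 6.1(ii). The QCoE at $y_1$ is then at most $S+1$.

If $\Phi$ is unsatisfiable, suppose an admissible $f$ has $p:=f(y_1)-S<2$. For the inputs $(p,0)$, (7.1) and Lemma 6.1(i) give $Z>\lambda p$. Theorem 4.2(i), applied to $f-S$, yields

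$$\rho f(x)\ge\rho(S-D+Z)>S+p=f(y_1),$$

a contradiction. So the QCoE at $y_1$ equals $S+2$. ∎

## 8. Conclusion

We have determined how the QCoE can depend on its Lipschitz constant. The possible shortfalls are exactly the bounded, nondecreasing, piecewise linear functions that vanish at $0$ and for which $\Delta(L)/L$ is nonincreasing. Planar data with rankings realize all of them, and can generate exponentially many pieces from a small sample. Thus each value on the path is easy to compute, while tuning $L$ by absolute or squared error is NP-hard. A geometric grid and the maximum error criterion remain efficient alternatives.

Our bounds on the number of pieces in the plane differ by a factor of $\log J$ in the exponent, and we have not closed this gap. The examples are also worst cases, and the typical length of the path for randomly placed sample points remains open.
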